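# The Sample Complexity of Low-Rank and Sparse Label Decomposition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust extreme multi-label learning splits a label matrix into a low-rank part and a sparse part for tail labels. We study how many examples are needed for an exact split to carry over to new data. For rank $k$ and $s$ sparse entries per example, the governing quantity is $D=ks\log\binom{k+s}{k}$. The model has VC dimension at most $30D$, whatever the number of labels. Once there are polynomially many labels in $k$ and $s$, we prove three lower bounds with binary label vectors. For $k\ge 8$, the VC dimension is $\Omega(D)$. For $k$ at least $s$ and at least an absolute constant, every algorithm that returns a subspace of dimension at most $k$ needs $\Omega(D/\epsilon)$ examples to reach error $\epsilon\le 1/60$, even when the model holds exactly. For $s\ge48$ and $k\ge s^{720}$, the best uniform generalization bound for the average size of the sparse part, capped at $s$ per example, has order $s\min\{1,\sqrt{D/n}\}$.

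**CCS Concepts:** Theory of computation → Sample complexity and generalization bounds

**Keywords:** Multi-label Learning; Tail Labels; Lower Bounds

## 1. INTRODUCTION

In extreme multi-label learning, an example receives a few labels from a vocabulary that may be larger than the training set. A guarantee that grows with the number of labels $L$ says little in this setting. Embedding methods address the size of the vocabulary by placing the label vectors near a subspace of small dimension $k$.

Rare labels fit such a subspace poorly. Xu, Tao and Xu [20] therefore added a sparse component to absorb them, and argued that the resulting decomposition helps generalization. Their bound for $n$ examples has one term proportional to $\sqrt{kL/n}$ and another proportional to $L^{3/2}/n$ times a sparsity budget. This leaves open whether learning the decomposition must become harder as $L$ grows, and what the sparse component costs.

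A count of parameters suggests an answer. If every label vector is within $s$ entries of a $k$-dimensional subspace, then $k$ training examples and $ks$ real corrections describe a subspace that fits the sample. One might expect about $ks$ examples to suffice.

We show that the dependence on $L$ can be removed, but that this count is too optimistic. The correct quantity is

$$D=ks\log\binom{k+s}{k},$$

which is cubic in $k$ when $s=k$. Given polynomially many labels and $k\ge8$, it equals the VC dimension up to a constant factor (Theorem 1). For large $k\ge s$, it also bounds from below the sample size of every algorithm that keeps the rank $k$ and the budget $s$ (Theorem 2). When $s\ge 48$ and $k\ge s^{720}$, it determines the best uniform bound on the average size of the sparse component, even if each example has at most $s$ positive labels (Theorem 3). The reason for the extra factor is that binary label vectors can read about $\log\binom{k+s}{k}$ separate bits from a single real correction.

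## 2. RELATED WORK

Earlier guarantees fall into two groups. The first concerns norm-bounded predictors. Yu et al. [21] analyzed low-rank multi-label learning through the trace norm. Bhatia et al. [3] observed that tail labels break the low-rank assumption, and Xu et al. [20] proposed the decomposition studied here.

The second group concerns recovery under assumptions on the data. Candès et al. [7] assume an incoherent low-rank part and randomly placed corruptions. The closest result to ours is due to Kong, Qiao and Sen [14]. They recover an arbitrary $k$-dimensional subspace from $\widetilde O(k^2)$ samples, provided that the data are Gaussian, the $s$ corrupted positions in each sample are uniformly random, and $ks$ is a small fraction of $L$. Theorem 2 shows that their sample size does not extend to arbitrary distributions: at $s=k$, order $k^3$ is necessary.

Without distributional assumptions, general bounds for classes with real parameters [12] apply, but they grow with $L$. Dimension-free results are known for Euclidean distances to subspaces, for example in work on coresets [15], and for the Helly number of Hamming balls around points [2]. In general, enlarging the sets of a class to neighborhoods can make its VC dimension infinite [11]. We know of no earlier determination of the VC dimension of Hamming neighborhoods of subspaces.

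Several of our tools are borrowed. The upper bound combines the zero-pattern argument of Rónyai, Babai and Ganapathy [18] with representative families [6, 16]. Reading many bits from one real parameter is a familiar source of large VC dimension [12, 13]. Expressing discrete choices through sparse solutions is standard in hardness proofs [17]. Lemma 5 constructs a locally dense code in the spirit of [9]; Bhattiprolu and Lee [4] obtained real codes of this kind from random matrices. Pairing such dense sets with a Sauer-type lemma goes back to Ajtai [1]. The last step of Theorem 2 follows the rare-point argument of [10].

## 3. PROBLEM FORMULATION

Let $Y\in\{-1,1\}^{n\times L}$ have rows $y_1,\dots,y_n$ drawn independently from a distribution $P$. The model in [20, Eq. (2)] is $Y=\widehat Y_L+\widehat Y_S$, where $\widehat Y_L$ has rank at most $k$ and $\widehat Y_S$ is sparse. The two parts are then fitted as $XW$ and $XH$, which imposes no further restriction if the feature matrix $X$ has full row rank.

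The complexity bounded in [20, Theorem 3] sums the $L$ scores of an example before applying a random sign. It thus depends on $W$ only through $W\mathbf 1$. The matrix $W\mathbf 1\mathbf 1^T/L$ has rank at most one, the same row sums, and no larger Frobenius norm. That complexity is therefore the same for all $k\ge1$. To measure the cost of the rank and the sparsity, we analyze the decomposition itself.

### 3.1 Learning a Label Subspace

What the decomposition passes on to a new example is the row space $U$ of $\widehat Y_L$. The number of sparse entries that a vector $y$ then needs is

$$\operatorname{dist}(y,U)=\min_{u\in U}\|y-u\|_0 .$$

DEFINITION 1. *For integers $k,s\ge1$, the class $\mathcal C_{k,s}$ consists of the sets $\{y\in\{-1,1\}^L:\operatorname{dist}(y,U)\le s\}$, where $U\subseteq\mathbb R^L$ is a subspace of dimension at most $k$. The risk of $U$ is $P(\operatorname{dist}(y,U)>s)$. We call $P$ realizable if some such $U$ has risk zero.*

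Logarithms are to base two, and $C$ denotes a sufficiently large absolute constant. Put $K=\binom{k+s}{k}$, so that $D=ks\log K$. We use $K\ge k+s$ and

$$\log K=\Theta\Big(\min\{k,s\}\,\log\frac{2\max\{k,s\}}{\min\{k,s\}}\Big).\tag{1}$$

The weight of a vector is its number of nonzero entries. We twice use the following observation.

**(F)** In a space of dimension $p$, the vectors of weight at most $w$ are together supported on at most $pw$ coordinates.

Indeed, a basis for their span can be chosen among them.

## 4. CONSTRUCTION

We begin with a way of turning linear constraints into label vectors. We then build three families of subspaces, each storing $\Omega(D)$ bits. Throughout this section, $L\ge Cks(k+s)$.

### 4.1 Encoding Constraints as Labels

Fix a set of $O(k+s)$ coordinates, each declared *hard* or *soft*. A *query* is a pair $(z,t)$, where $z$ is a 0/1 vector on these coordinates and $t\in\{0,\dots,s\}$ is its budget. A subspace $V$ *covers* the query if some vector of $V$ equals $z$ on all hard coordinates and on all but at most $t$ soft ones.

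To pass to labels, repeat each hard coordinate $(k+1)s+1$ times and keep each soft coordinate once. Append $20(k+1)s$ disjoint *pads* of $s$ coordinates each, and unused coordinates up to length $L$. Write $\bar z$ for the repeated vector, extended by zeros. The *encoding* of $(z,t)$ is the label vector

$$2(\bar z+p)-\mathbf 1,$$

where $p$ is the indicator of the first $s-t$ coordinates of a uniformly random pad. A subspace $U\subseteq \mathbb R^L$ *accepts* the query if the encoding is within distance $s$ of $U$ with probability greater than $1/10$.

LEMMA 1. *(a) Let $\dim V\le k-1$ and $U=\bar V+\operatorname{span}(\mathbf 1)$. For every choice of pad, the encoding of a query is within distance $s$ of $U$ if and only if $V$ covers the query.*

*(b) If $\dim U\le k$ and $U$ accepts $(0,0)$, then some $V$ of dimension at most $k-1$ covers all queries that $U$ accepts.*

PROOF. (a) Since $\mathbf 1\in U$, the distance equals $\operatorname{dist}(\bar z+p,U)$. A nonzero coefficient on $\mathbf 1$ gives more than $s$ mismatches on the other pads. With coefficient zero, the chosen pad gives exactly $s-t$ mismatches, and a wrong hard coordinate gives more than $s$. This leaves $t$ mismatches for the soft coordinates.

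(b) Let $(z,t)$ be accepted and put $y=2\bar z-\mathbf 1$. We first show that $\operatorname{dist}(y,U)\le t$. For each successful pad, choose $e$ of weight at most $s$ with $y+2p-e\in U$. If $e$ equals $2p$ on the support of $p$, then $e-2p$ has weight at most $t$, as required. Otherwise $2p-e$ is a vector of weight at most $2s$ in $U+\operatorname{span}(y)$ that is nonzero on this pad. By (F), this happens for at most $2s(k+1)$ pads, a tenth of the total. Hence the first case occurs.

The query $(0,0)$ now gives $\mathbf 1\in U$. So for every accepted query we can fix a vector $\bar z-e\in U$ with $\|e\|_0\le t$. Let $U'$ be the span of these vectors, and choose a basis among them. The errors $e$ of this basis are supported on a set $F$ of at most $ks$ coordinates.

Every vector of $U'$ vanishes on the pad coordinates outside $F$. Thus $\mathbf 1\notin U'$ and $\dim U'\le k-1$. Every vector of $U'$ is also constant on those copies of a hard coordinate that lie outside $F$. There are more than $s$ such copies, so each chosen vector $\bar z-e$ agrees with $\bar z$ on all of them. Take $V$ to be the projection of $U'$ onto the soft coordinates and one such copy of each hard coordinate. □

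### 4.2 Basic Construction

Assume $k\ge\max\{s,C\}$. We store integers in the subspace and read their bits through subset sums.

#### 4.2.1 Storing the Bits

Let $T\ge1$, let $q\ge2$ be a power of two, and put $m=T\log q$ and $Q=2^m$. An integer in $[0,Q)$ has $T$ digits in base $q$. Let $r(i)$ be the digit that contains bit $i\in[m]$.

For $r\in[T]$, the *full menu* of digit $r$ has $q$ *items*, with values $\alpha q^{r-1}$ for $0\le\alpha<q$. For $i\in[m]$ and $\beta\in\{0,1\}$, the *restricted menu* $(i,\beta)$ has one new item for each value in the full menu of $r(i)$ whose bit $i$ equals $\beta$. We take three disjoint copies of this collection of menus. They contain $O(Tq\log q)$ items in total.

The *output* coordinates are one hard coordinate for each menu and $T$ soft *storage* coordinates. Let $o=(1,\dots,1)$ and $h=(1,2,\dots,T)$ on the storage coordinates, both extended by zero on the menu coordinates. An item of value $\nu$ in menu $\mu$ is assigned the output vector $e_\mu+\nu o$, where $e_\mu$ is a unit vector.

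Choose a list $g_1,\dots,g_N$ of output vectors with the following properties.

- Each term is a newly introduced unit vector, a copy of an earlier term, or the sum of two earlier terms with different indices. Each unit vector is introduced once.
- Each term is used at most twice by later terms.
- The list has a separate term for the vector of each item. It also contains $2^po$ and $2^ph$ for all integers $p\ge0$ with $2^p\le 2QT^3$.

We can take $N=O(Tq\log q)$. Suffix sums of unit vectors, and then their total, give $o$ and $h$ in $O(T)$ additions. The multiples $\alpha q^{r-1}o$ take $O(Tq)$ additions, the doublings take $O(m+\log T)$, and each item takes one more step. To limit reuse, we copy a term whenever it serves as an operand and use the copy next time. This costs a constant factor.

Each term $g$ gives two variables, a positive one with output $g$ and a negative one with output $-g$. The positive variable of an item's term is a soft coordinate, called its *item variable*. The others are hard. Finally, add $k_1=k-1-2N$ hard *selector* variables with real output vectors $w_1,\dots,w_{k_1}$.

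Let $V(w)$ consist of all assignments of real values to the variables, each followed by the corresponding linear combination of outputs. It has dimension $k-1$. Its subspace $V_0$, on which all selectors vanish, has dimension $2N$ and does not depend on $w$.

For $\theta\in\{0,\dots,Q-1\}^{k_1\times T}$, let $V_\theta$ be the space $V(w)$ in which $w_b$ is zero on the menu coordinates and equals $-\theta_b$ on the storage coordinates.

Take $T=\lceil cs\rceil$, and let $q$ be the largest power of two with $C'Tq^2\le k$. Here the constant $C'$ is chosen to ensure $2N+1\le k/2$. We then choose $c\le1/2$ small enough and $C$ large enough that $q\ge2$. This gives $2T-1\le s$, $k_1\ge k/2$ and $\log q=\Omega(\log(2k/s))$. By (1), the number of bits in $\theta$ is

$$N_*=k_1Tm=\Omega(D).\tag{2}$$

#### 4.2.2 Reading a Bit

A *test* $(b,j,i,\beta;\kappa,v)$ asks whether bit $i$ of $\theta_{b,j}$ equals $\beta$. It uses a copy $\kappa\in[3]$ of the menus and a shift $v\in[2T^2]$. Its budget is $2T-1$, and its vector $z$ has ones exactly at:

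- selector $b$;
- the restricted menu $(i,\beta)$ and the full menus of the $T-1$ digits other than $r(i)$, all in copy $\kappa$;
- hard variables whose outputs sum to $Qv(h-jo)$, chosen from the binary expansions of $Qv$ and $Qvj$.

We analyze the test for arbitrary real $w$. Write $w_b=(\gamma,-\xi)$, with $\gamma$ on the menus and $\xi\in\mathbb R^T$ on the storage coordinates. For an assignment $a$ to the item variables, let $\operatorname{val}(a)$ be the corresponding linear combination of item values. Then $V(w)$ covers the test if and only if some $a$ satisfies

$$\gamma_\mu+\sum_{\text{items }\iota\text{ of }\mu}a_\iota=z_\mu\quad\text{for all menus }\mu,\tag{3}$$

$$\|a\|_0+\big|\{j':\operatorname{val}(a)\ne\xi_{j'}-Qv(j'-j)\}\big|\le2T-1.\tag{4}$$

LEMMA 2. *(a) The space $V_\theta$ covers a test if and only if bit $i$ of $\theta_{b,j}$ equals $\beta$.*

*(b) For every real $w$ and every $(b,j,i)$, there is a value of $\beta$ such that $V(w)$ fails to cover the test for at least $1/6$ of the pairs $(\kappa,v)$.*

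PROOF. Call $v$ *separating* if the $T$ targets $\xi_{j'}-Qv(j'-j)$ are distinct and those with $j'\ne j$ lie outside $[0,Q)$. Each pair of indices excludes at most one $v$, and so does each $j'\ne j$. Since $\binom T2+T-1\le T^2$, at least half of the shifts are separating. For these, at most one target is met, so (4) requires $\|a\|_0\le T$.

Suppose that $\gamma=0$ and $v$ is separating. By (3), each of the $T$ chosen menus needs a nonzero item variable. A solution must therefore set exactly one variable in each of them to $1$, set all others to zero, and meet one target. For such assignments, $\operatorname{val}(a)$ ranges over the integers in $[0,Q)$ whose bit $i$ is $\beta$. Hence the test is covered exactly when $\xi_j$ is such an integer. For $V_\theta$, every shift is separating, which proves (a). For any $\xi$, the condition fails for at least one $\beta$, which proves (b) when $\gamma=0$.

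If $\gamma\ne0$, some copy $\kappa$ contains at most a third of its support. For tests in that copy, the number of menus with $\gamma_\mu\ne z_\mu$ is at least

$$T-\tfrac13\|\gamma\|_0+\tfrac23\|\gamma\|_0>T.$$

Each of these menus needs a nonzero item variable. So no test in this copy with a separating shift is covered. □

#### 4.2.3 Forcing the Subspace

A learner need not return a space of the form $V(w)$. The next lemma supplies queries that leave it no alternative.

LEMMA 3. *There are twelve families of queries, one of which is $\{(0,0)\}$, such that every $V_\theta$ covers all their members. If $\dim V\le k-1$ and $V$ covers more than half of each family, then $V=V(w)$ for some $w$.*

PROOF. For each term of the list we form two 0/1 vectors in $V_0$. The first has ones at the term's two variables. If the term introduces a unit vector, the second has ones at its positive variable and at that output coordinate. Otherwise, the second has ones at its negative variable and at the positive variables of its operands.

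These $2N$ vectors are block triangular on the variables, with invertible diagonal blocks, so they form a basis of $V_0$. Each has at most three ones, and each coordinate occurs in at most four of them. Greedy coloring therefore splits them into ten classes, with disjoint supports within each class. The subset sums of a class, with budget zero, form one family.

The eleventh family consists of all 0/1 vectors supported on the selectors, with budget $T$. The space $V_\theta$ covers them, because only the storage coordinates can disagree. The twelfth family is $\{(0,0)\}$.

A subspace containing more than half of the subset sums of a class contains, for each member $u$, two sums that differ by $u$. Thus $V\supseteq V_0$. The same argument shows that $V$ projects onto the whole selector space. Since $\dim V\le2N+k_1$, it is spanned by $V_0$ and one vector above each selector unit vector. Subtracting elements of $V_0$ makes the other variables of these vectors zero. Their outputs then define $w$. □

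### 4.3 Construction for Many Tail Labels

LEMMA 4. *If $s>k\ge8$, there are $\Omega(D)$ queries of which any prescribed subset, and no others, can be covered by a subspace of dimension at most $k-1$.*

PROOF. Put $T=\lfloor k/8\rfloor$ and $k_1=k-1-2T\ge k/2$. Let $q\ge2$ be the largest power of two with $4Tq\le s$, and put $Q=q^{2T}$. For $b\in[k_1]$ and $j\in[Tq]$, take an integer $\theta_{b,j}\in[0,Q)$ whose top $T$ base-$q$ digits spell $j-1$. This is possible because $Tq\le q^T$. The bottom $T$ digits are arbitrary.

Let $V$ be the image of $(x,a)\in\mathbb R^{k_1}\times\mathbb R^{2T}$ under the linear map with hard coordinates $x_b$ and soft coordinates

$$\frac1Q\Big(a_r-\alpha\sum_bx_b\Big)\quad(r\in[2T],\ 0\le\alpha<q),\qquad \sum_ra_rq^{r-1}-\sum_bx_b\theta_{b,j}\quad(j\in[Tq]).$$

Given $b$ and digit sets $A_1,\dots,A_{2T}$, form the query with ones at $x_b$ and at the pairs $(r,\alpha)$ with $\alpha\notin A_r$. Give it budget $3Tq-2T-1\le s$, so that $2T+1$ soft coordinates must match.

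Coordinate $(r,\alpha)$ matches when $a_r=\alpha$ if $\alpha\in A_r$, and when $a_r=\alpha+Q$ otherwise. So at most one coordinate matches for each $r$. At most one matches in the last group, because $\theta_{b,1},\theta_{b,2},\dots$ are distinct. All $2T+1$ possible matches are therefore needed. A value $a_r\ge Q$ is then impossible, since the stored integers are less than $Q$.

Hence the query is covered exactly when some $\theta_{b,j}$ has its $r$-th digit in $A_r$ for all $r$. Choosing the sets to prescribe the top digits and one bottom bit reads that bit. The number of arbitrary bits is $k_1\cdot Tq\cdot T\log q=\Omega(k^2s\log(2s/k))=\Omega(D)$. □

### 4.4 Construction with a Margin

The preceding constructions only separate distance at most $s$ from distance greater than $s$. For the average size of the sparse part we need a gap proportional to $s$. We start from a linear system with many sparse solutions, all of them isolated.

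LEMMA 5. *Let $T\ge4$ be even, let $B\ge T^{10}$ be a power of two, and put $q=B^{36}$. Identify $I\in[q]^T$ with the set $\{(r,I_r):r\in[T]\}$. There are a real matrix $G$ with $30T$ rows and columns indexed by $[T]\times[q]$, a vector $\sigma$, and a family $\mathcal I\subseteq[q]^T$ such that:*

*(a) $|\mathcal I|\ge B^{3T}/2$, and $G\mathbf 1_I=\sigma$ for all $I\in\mathcal I$;*

*(b) every set of at most $3T/2$ columns whose span contains $\sigma$ is linearly independent.*

PROOF. Draw the columns independently and uniformly from $[B]^{30T}$. A column lies in a fixed affine subspace of dimension $u$ with probability at most $B^{u-30T}$, since some $u$ coordinates determine the rest. Put $p=B^{-28.5T}$. A fixed set $J$ of at most $3T/2$ columns is dependent with probability at most $\sum_{u<3T/2}B^{u-30T}\le p$.

Call $I$ *bad* if some such dependent $J$ has $G\mathbf 1_I$ in its span. If $I\not\subseteq J$, reveal a column of $I\setminus J$ last. The probability that $J$ makes $I$ bad is then at most $p^2$. Since $Tq+1\le B^{37}$, there are at most $B^{18.5T}$ sets $J\supseteq I$ and at most $B^{55.5T}$ sets in all. Thus

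$$\Pr(I\text{ is bad})\le B^{18.5T}p+B^{55.5T}p^2=B^{-10T}+B^{-1.5T}\le\tfrac12 .$$

Fix $G$ for which at least $q^T/2$ choices of $I$ are not bad. Their sums $G\mathbf 1_I$ take at most $(TB)^{30T}\le B^{33T}$ values. Let $\sigma$ be the most frequent value and $\mathcal I$ the choices that give it. □

LEMMA 6. *Let $s\ge48$, $k\ge s^{720}$ and $T=4\lfloor s/48\rfloor$. There are $\Omega(D)$ label vectors, each with at most $s$ positive labels, with the following property. For every subset of them, some subspace $U\ni\mathbf 1$ of dimension at most $k$ has distance at most $13T/4$ to each vector in the subset and more than $7T/2$ to each of the others.*

PROOF. Apply Lemma 5 with $B$ the largest power of two satisfying $B^{72}\le k$. Then $B>s^{10}/2\ge T^{10}$ and $q^2\le k$.

View $\mathcal I$ as a set of binary strings of length $n_0=T\log q$. It has at least $2^{n_0/12-1}$ members. By Sauer's lemma [19], a family shattering no more than $m$ positions has at most $\sum_{u\le m}\binom{n_0}{u}$ members. So $\mathcal I$ shatters $m=\Omega(T\log k)$ positions, which we number $1,\dots,m$.

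Position $i$ is a bit of one entry $I_r$. Let $A_i$ contain all column indices except the pairs $(r,\alpha)$ in which this bit of $\alpha$ is zero. Then $I\subseteq A_i$ exactly when bit $i$ of $I$ is one.

By Lemma 5(b), the system $Ga=\sigma$ has finitely many solutions of weight at most $3T/2$. Choose a linear functional $\varphi$ that is injective on them. Put $k_1=\lfloor k/2\rfloor$. For $b\in[k_1]$ and $j\in[T/4]$, choose any $I(b,j)\in\mathcal I$ and set

$$\theta_{b,j}=1+\varphi(\mathbf 1_{I(b,j)}).$$

A *block of price $p$* for a vector $w\in\mathbb R^u$ lists the values, at $p+u-1$ distinct points, of the polynomial with coefficient vector $w$. If $w\ne0$, the block has weight at least $p$. For a scalar, it consists of $p$ copies.

Our variables are $x\in\mathbb R^{k_1}$, vectors $f^{(j)}\in\mathbb R^{T/4}$ for $j\in[T/4]$, and scalars $t_i$ and vectors $a^{(i)}$ supported on $A_i$ for $i\in[m]$. Let $V$ be the image of the linear map that lists:

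1. blocks of price $4T$ for each of the scalars $x_b$, $t_i$ and $f^{(j)}_j$, and for the scalar $0$;
2. blocks of price $4T$ for each $Ga^{(i)}-t_i\sigma$ and for
$$\sum_bx_b\theta_b-\sum_jf^{(j)}-\Big(\sum_i\varphi(a^{(i)})\Big)(1,\dots,1);\tag{5}$$
3. a block of price $2T$ for each $f^{(j)}$;
4. the entries of all the $a^{(i)}$.

These are $O(ks)$ coordinates, and we extend by zeros to length $L$. Put $U=V+\operatorname{span}(\mathbf 1)$. Since $q\ge T^{360}$, its dimension is at most $k_1+4T^2q\log q\le k_1+q^2/2\le k$.

For each $(b,j,i)$, let $z$ indicate the three blocks in group 1 that belong to $x_b$, $t_i$ and $f^{(j)}_j$. The label vector $y=2z-\mathbf 1$ has $12T\le s$ positive labels, and $\operatorname{dist}(y,U)=\operatorname{dist}(z,U)$. Write $I=I(b,j)$.

Suppose $I\subseteq A_i$. Set $x_b=t_i=1$, $a^{(i)}=\mathbf 1_I$ and $f^{(j)}=\theta_b-\varphi(\mathbf 1_I)(1,\dots,1)$, with all other variables zero. Then $f^{(j)}_j=1$, and groups 1 and 2 match exactly. The distance is at most $(2T+T/4)+T=13T/4$.

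Conversely, suppose a vector of $U$ is within distance $7T/2$ of $z$. The zero block forces its coefficient on $\mathbf 1$ to vanish, and then all blocks of price $4T$ must match. In particular $f^{(j)}\ne0$, which costs at least $2T$. Hence every other $f^{(j')}$ is zero, and group 4 has weight at most $3T/2$.

The columns of $G$ used in group 4 have $\sigma=Ga^{(i)}$ in their span, so they are independent. For $i'\ne i$, the equation $Ga^{(i')}=0$ therefore gives $a^{(i')}=0$. Entry $j$ of (5) now gives $\varphi(a^{(i)})=\varphi(\mathbf 1_I)$. So $a^{(i)}=\mathbf 1_I$ and $I\subseteq A_i$.

The sets $I(b,j)$ can be chosen independently to realize any pattern of these inclusions. The number of label vectors is $k_1(T/4)m=\Omega(ks^2\log k)=\Omega(D)$. □

## 5. THEORETICAL ANALYSIS

We first show that the constructions have the largest possible capacity, up to a constant factor. We then derive the consequences for estimation and generalization.

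### 5.1 VC Dimension

The upper bound uses the set-pair inequality.

LEMMA 7 [6]. *Suppose that finite sets satisfy $|I_i|=\rho$ and $|S_i|\le s$ for $i\in[m]$, and that $I_i\cap S_j=\emptyset$ if and only if $i=j$. Then $m\le\binom{\rho+s}{s}$.*

The *profile* of a matrix is the function that assigns to each set $S$ of at most $s$ columns the rank that remains after deleting $S$. Although there are many such sets, one polynomial of degree independent of $L$ certifies a lower bound on all these ranks.

LEMMA 8. *For every real matrix $M^*$ with at most $k+1$ rows, there is a polynomial $g$ of degree at most $K^4$ on matrices of the same shape such that $g(M^*)\ne0$. Moreover, $g(M)\ne0$ implies that the profile of $M$ is pointwise at least that of $M^*$.*

PROOF. For $1\le\rho\le k+1$, consider the independent $\rho$-sets of columns of $M^*$. Take a minimal subfamily such that every $S$ of size at most $s$ that avoids some independent $\rho$-set also avoids a member of the subfamily. By minimality, each member has a set $S$ that avoids it and meets all other members. By Lemma 7, there are at most $\binom{k+1+s}{s}$ members.

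For each member, choose a $\rho\times\rho$ minor on its columns that is nonzero at $M^*$. Let $g$ be the product of these minors over all $\rho$. It has the stated property, and

$$\deg g\le(k+1)^2\binom{k+1+s}{s}=(k+1)(k+s+1)K\le K^4.\qquad□$$

THEOREM 1. *For all $k,s,L\ge1$ and $y_1,\dots,y_n\in\mathbb R^L$, the vector*

$$\big(\min\{\operatorname{dist}(y_i,U),\,s+1\}\big)_{i=1}^n\tag{6}$$

*takes at most $(nK^3)^{3ks}$ values over subspaces $U$ of dimension at most $k$. Consequently $\mathrm{VC}(\mathcal C_{k,s})\le30D$. If $k\ge8$ and $L\ge Cks(k+s)$, then*

$$\mathrm{VC}(\mathcal C_{k,s})=\Theta\Big(ks\log\binom{k+s}{k}\Big).$$

PROOF. For each $y_i$ within distance $s$ of $U$, choose a nearest point in $U$. Replacing $U$ by the span of these points preserves (6). We may thus assume that $U$ is the row space of $Y_0-E$, where $Y_0$ consists of at most $k$ sample vectors and each row of $E$ has weight at most $s$.

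We next remove the dependence on $L$. Let $J$ be the union of the supports of all vectors of weight at most $(k+1)s$ in $\operatorname{span}(y_1,\dots,y_n)$. By (F), $|J|\le n(k+1)s$. If $y_i-a(Y_0-E)$ has weight at most $s$, then $y_i-aY_0$ has weight at most $(k+1)s$ and is supported on $J$. Permuting the columns of $E$ outside $J$ then only permutes the entries of $y_i-a(Y_0-E)$. Applying this also to the inverse permutation shows that (6) is unchanged.

We may therefore assume that $E$ is supported on a fixed set of at most $|J|+ks\le3nks$ columns. There are at most $(n+1)^k\le(nK)^{ks}$ choices of $Y_0$. There are at most $(3nks+1)^{ks}\le(nK^2)^{ks}$ choices of the row supports of $E$.

Fix these choices, and regard the at most $ks$ remaining entries of $E$ as variables. Let $M_0=Y_0-E$, and let $M_i$ be $M_0$ with the row $y_i$ appended. The vector $y_i$ agrees outside $S$ with a vector of $U$ exactly when the profiles of $M_0$ and $M_i$ agree at $S$. So the tuple of the $n+1$ profiles determines (6).

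For each tuple that occurs, choose a point where it occurs and multiply the $n+1$ polynomials given by Lemma 8 at that point. The product has degree at most $(n+1)K^4$. It is nonzero at its own point, and it is nonzero at another chosen point only if the tuple there is pointwise at least as large. Order the tuples by a linear extension of the pointwise order. The matrix of evaluations is triangular with nonzero diagonal, so the products are linearly independent. Their number is at most

$$\big((n+1)K^4+1\big)^{ks}\le(nK^6)^{ks}.$$

Multiplying the three counts gives $(nK^3)^{3ks}$.

If $n$ points are shattered, put $x=n/(3ks)$. Since $3ks\le K^2$, we obtain $x\le\log x+5\log K$. Hence $x\le10\log K$, that is, $n\le30D$.

For the lower bound, first let $k\ge\max\{s,C\}$. By Lemmas 1(a) and 2(a), fixed encodings of the tests $(b,j,i,1;1,1)$ are shattered, and (2) counts them. For $s>k\ge8$, use Lemmas 1(a) and 4. In the remaining cases $D$ is bounded, and the single point $\mathbf 1$ is shattered. □

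Theorem 1 shows that the capacity stops growing, up to a constant factor, once there are polynomially many labels. Since $\log K\ge\min\{k,s\}$, it settles at a level that exceeds the parameter count $ks$ by a factor of order at least $\min\{k,s\}$.

### 5.2 Estimation Error

A large VC dimension does not by itself rule out a good algorithm here. The learner only has to cover the data, and one subspace covers an entire shattered set. The forcing queries of Lemma 3 overcome this.

Let $n(\epsilon)$ be the least sample size at which some algorithm, for every realizable $P$, returns with probability at least $2/3$ a subspace of dimension at most $k$ and risk at most $\epsilon$. The algorithm may be randomized and computationally unbounded.

THEOREM 2. *For all $k,s,L\ge1$ and $0<\epsilon<1$,*

$$n(\epsilon)=O\Big(\frac{ks\log(K/\epsilon)}{\epsilon}\Big),$$

*and any subspace of dimension at most $k$ that fits the sample attains this bound. If $k\ge\max\{s,C\}$, $L\ge Cks(k+s)$ and $\epsilon\le1/60$, then $n(\epsilon)=\Omega(D/\epsilon)$. If also $\epsilon\ge1/K$, the bounds match:*

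$$n(\epsilon)=\Theta\Big(\frac{ks^2\log(2k/s)}{\epsilon}\Big).$$

PROOF. For a class with growth function $\Pi$ and $n\ge8/\epsilon$, the probability that some consistent hypothesis has risk above $\epsilon$ is at most $2\Pi(2n)2^{-\epsilon n/2}$ [5]. Theorem 1 and $ks\le K^2$ give the upper bound.

For the lower bound, choose $\theta$ uniformly in Section 4.2 and put $\rho=30\epsilon\le1/2$. Define $P_\theta$ as follows. With probability $\rho$, draw $(b,j,i,\kappa,v)$ uniformly and take the test in which $\beta$ is the true bit. Otherwise, draw one of the twelve families of Lemma 3 uniformly, and a uniform query from it. Output the encoding of the query. By Lemmas 1(a), 2(a) and 3, $P_\theta$ is realizable.

Call $U$ *regular* if it accepts more than half of each family. This property does not depend on $\theta$. A subspace that is not regular has risk at least

$$\frac1{24}\cdot\frac12\cdot\frac9{10}>\frac1{60}\ge\epsilon .$$

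If $U$ is regular, Lemmas 1(b) and 3 give a space $V(w)$ that covers all accepted queries. Lemma 2(b) then assigns to each $(b,j,i)$ a value $\beta_U(b,j,i)$ that depends only on $U$. Whenever the true bit equals this value, the index contributes at least $\frac{\rho}{N_*}\cdot\frac16\cdot\frac9{10}$ to the risk.

Let $n\le N_*/(8\rho)$. By Markov's inequality, with probability at least $3/4$, at least half of the $N_*$ indices occur in no sampled test. Condition on the sampled queries, their indices and pads, and the algorithm's randomness. This fixes $U$, while the unseen bits remain independent and uniform. If $U$ is regular, then with probability at least $1/2$ at least half of them agree with $\beta_U$. In that case the risk is at least

$$\frac{N_*}4\cdot\frac{\rho}{N_*}\cdot\frac16\cdot\frac9{10}=\frac98\,\epsilon .$$

The algorithm thus fails with probability at least $3/8>1/3$ on average over $\theta$, and hence for some fixed $\theta$. So $n(\epsilon)>N_*/(240\epsilon)$, and (2) completes the proof. □

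In Theorem 2, the coefficients and the sparse entries of a test example are chosen optimally, with its labels in view. The lower bound comes from learning the label subspace alone, before any error in predicting from features.

### 5.3 Generalization Error

The constraint in [20] limits the total cardinality of the sparse component. For a given row space $U$, the least such cardinality is $\sum_i\operatorname{dist}(y_i,U)$. We therefore consider the loss $\ell_U(y)=\min\{\operatorname{dist}(y,U),s\}$. The cap has no effect when $\mathbf 1\in U$ and $y$ has at most $s$ positive labels. Define

$$\Delta_n(P)=\mathbb E\sup_{\dim U\le k}\Big(\mathbb E_{y\sim P}\,\ell_U(y)-\frac1n\sum_{i=1}^n\ell_U(y_i)\Big).$$

THEOREM 3. *For all $k,s,L,n\ge1$ and every $P$ on $\{-1,1\}^L$,*

$$\Delta_n(P)=O\big(s\min\{1,\sqrt{D/n}\}\big).$$

*If $s\ge48$, $k\ge s^{720}$ and $L\ge Cks(k+s)$, there is a distribution $P$ on vectors with at most $s$ positive labels such that, for every $n$,*

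$$\Delta_n(P)=\Theta\Big(\min\Big\{s,\ s^2\sqrt{\frac{k\log k}{n}}\Big\}\Big).$$

PROOF. Write $\ell_U=\sum_{t=0}^{s-1}\mathbf 1[\operatorname{dist}(\cdot,U)>t]$. By the count in Theorem 1, each of these $s$ indicator classes has VC dimension at most $30D$. A class of VC dimension at most $d$ has expected uniform deviation $O(\sqrt{d/n})$ by the chaining bound [8]. Together with $\Delta_n\le s$, this gives the upper bound.

For the lower bound, let $P$ be uniform on the $N=\Omega(D)$ vectors of Lemma 6, and let $\widehat P$ be the empirical distribution. Choose $U$ so that the loss exceeds $7T/2$ where $P>\widehat P$ and is at most $13T/4$ at the other vectors. The entries of $P-\widehat P$ sum to zero, so we may subtract the midpoint $27T/8$ from the loss. This gives

$$\Delta_n(P)\ge\frac T8\,\mathbb E\|P-\widehat P\|_1 .$$

If $n\le N/2$, at least half of the vectors are unseen and the norm is at least $1/2$. Otherwise, each centered count $Z$ has variance $v=(n/N)(1-1/N)\ge1/4$ and fourth moment at most $v+3v^2\le7v^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{v/7}$, so $\mathbb E\|P-\widehat P\|_1=\Omega(\sqrt{N/n})$. Finally, $T=\Theta(s)$ and $D=\Theta(ks^2\log k)$ in this range. □

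By symmetrization, the same lower bound holds for the Rademacher complexity of this loss class. In the range of Theorem 3, no uniform, distribution-free analysis of the decomposition can improve this rate by more than a constant factor.

## 6. CONCLUSION

We studied the statistical cost of splitting a label matrix into a rank-$k$ part and $s$ sparse entries per example. The cost is bounded independently of the number of labels. In the ranges of Theorems 1–3, its exact order is governed by $ks\log\binom{k+s}{k}$, so that for large $k\ge s$ the sparse budget enters quadratically.

These are worst-case results for exact decompositions, and the constructions use coefficients of high precision. They do not address the norm-regularized relaxation or ranking measures. It remains open whether Theorem 3 holds for all $k\ge s$, and whether the lower bound of Theorem 2 extends to $s\gg k$.
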